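# On the Number of Facets of Δ-modular Integer Hulls, and a Superexponential Lower Bound for Δ = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-dimensional polyhedron $\mathcal P=\{z: Az\le b\}$, where $A\in\mathbb Z^{m\times n}$ has rank $n$, its $n\times n$ minors are at most $\Delta$ in absolute value, and $b\in\mathbb Z^m$. Gribanov, Malyshev and Shumilov proved that the integer hull $\mathcal P_I$ has at most $2\binom mn\Delta^{n-1}$ vertices. For bounded $\Delta$ and $m=O(n)$, this is $2^{O(n)}$.

We show that no bound of this type holds for facets. For every large $n$, we construct an explicit polyhedron with $\Delta=2$ and $m=n+o(n)$ whose integer hull has $2^{o(n)}$ vertices and at least
$$n^{(1/6-o(1))\,n}$$
facets. A second construction, with $\Delta\le n$ and $m\le 2n$, gives $n^{(1-o(1))n}$ facets. Together with an upper bound, this shows that the largest number of facets is $n^{\Theta(n)}$ whenever $2\le\Delta\le n^{O(1)}$, whereas it is at most $n(n+1)$ for $\Delta=1$.

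Our examples with $\Delta=2$ are cones of circulations with a parity constraint. For such cones with $m\le 2n$, we prove that the constant $1/6$ cannot be raised above $1/2$.

## 1 Basic Definitions and Notations

Throughout, $A\in\mathbb Z^{m\times n}$ has rank $n\ge2$, $b\in\mathbb Z^m$, and $\mathcal P=\{z\in\mathbb R^n:Az\le b\}$. We put $\mathcal P_I=\operatorname{conv}(\mathcal P\cap\mathbb Z^n)$. For a polyhedron $\mathcal Q$, we write $\operatorname{vert}(\mathcal Q)$ for its vertex set and $\operatorname{fac}(\mathcal Q)$ for its number of facets. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1.** The matrix $A$, and with it $\mathcal P$, is *$\Delta$-modular* if all $n\times n$ minors of $A$ lie in $[-\Delta,\Delta]$. It is *strictly $\Delta$-modular* if they lie in $\{0,\pm\Delta\}$, and *bimodular* if it is $2$-modular. Let $\Phi(n,\Delta)$ be the largest value of $\operatorname{fac}(\mathcal P_I)$ over all $n$-dimensional $\Delta$-modular polyhedra, with $m$ unrestricted.

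Digraphs $D=(V,E)$ may have loops and parallel arcs. Paths and cycles are directed and simple, and $\chi^C$ is the incidence vector of $C$. For $c\in\mathbb R^E$, the total weight of a walk $W$ is $c(W)$. A *circulation* is a vector in $\mathbb R^E$, of any signs, that satisfies flow conservation at every node.

**Definition 2.** Let $\Delta\ge2$, and let $\ell\in\mathbb Z^E$ be a vector of *labels*. The triple $(D,\ell,\Delta)$ is *admissible* if $D$ is strongly connected and has a cycle $C$ with $\ell(C)\equiv1\pmod\Delta$. In this case, put
$$\mathcal H(D,\ell,\Delta)=\operatorname{conv}\{x\in\mathbb Z^E_{\ge0}:\ x\text{ is a circulation},\ \ell^\top x\equiv1\ (\operatorname{mod}\Delta)\}.$$

## 2 A connection between Δ-modular integer hulls and shortest paths

The first lemma is a case of the known correspondence between strictly $\Delta$-modular systems and totally unimodular systems with congruences [1, 19].

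**Lemma 1.** *Let $(D,\ell,\Delta)$ be admissible, $m=|E|$ and $n=|E|-|V|+1$. There is an $n$-dimensional strictly $\Delta$-modular polyhedron $\mathcal P$ with $m$ inequalities such that $\mathcal P_I$ is affinely isomorphic to $\mathcal H(D,\ell,\Delta)$. Moreover, $\dim\mathcal P_I=n$.*

*Proof.* Let the columns of $B\in\mathbb Z^{m\times n}$ be the signed incidence vectors of the fundamental circuits of a spanning tree. The matrix $B$ is totally unimodular [20, Chapter 19], and its columns form a basis of the lattice of integer circulations. The integer circulations with $\ell^\top x\equiv0\pmod\Delta$ form a sublattice of index $\Delta$. Write it as $BU\mathbb Z^n$, where $U$ is an integer matrix with $|\det U|=\Delta$.

Put $A=-BU$ and $b=\chi^C$, where $\ell(C)\equiv1$. All $n\times n$ minors of $A$ lie in $\{0,\pm\Delta\}$. The map $z\mapsto b-Az$ sends $\mathbb Z^n$ bijectively onto the integer circulations with $\ell^\top x\equiv1$, and it sends $\mathcal P$ onto the cone of non-negative circulations. This cone is $n$-dimensional, because $D$ is strongly connected. Hence $\mathcal P$ contains arbitrarily large balls, and $\dim\mathcal P_I=n$. ∎

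Adding a loop with label $0$ increases both $m$ and $n$ by one and replaces $\mathcal H$ by $\mathcal H\times\mathbb R_{\ge0}$. We use this to adjust the dimension.

The next lemma lets us count facets without describing them. For a non-empty face $\mathcal F$, let $\mathcal L(\mathcal F)$ be the linear space of vectors $c$ such that $c^\top x$ is constant on $\mathcal F$.

**Lemma 2.** *Let $\mathcal F_1,\dots,\mathcal F_N$, $N\ge2$, be non-empty faces of a polyhedron $\mathcal Q\subseteq\mathbb R^E$, and let $\kappa:\mathbb R^E\to\mathbb R$ be linear. Suppose that*

1. *for each $i$, there is $c\in\mathcal L(\mathcal F_i)$ with $\kappa(c)\ne0$;*
2. *for $i\ne j$, the function $\kappa$ vanishes on $\mathcal L(\mathcal F_i)\cap\mathcal L(\mathcal F_j)$.*

*Then $\operatorname{fac}(\mathcal Q)\ge N$.*

*Proof.* The two conditions imply $\mathcal F_i\ne\mathcal Q$. So the affine hull of $\mathcal F_i$ is the intersection of the affine hulls of the facets $\mathcal G\supseteq\mathcal F_i$, and $\mathcal L(\mathcal F_i)$ is the sum of the corresponding spaces $\mathcal L(\mathcal G)$. By condition 1, there is a facet $\mathcal G_i\supseteq\mathcal F_i$ such that $\kappa$ is not identically zero on $\mathcal L(\mathcal G_i)$. Since $\mathcal L(\mathcal G_i)\subseteq\mathcal L(\mathcal F_i)$, condition 2 shows that the facets $\mathcal G_i$ are distinct. ∎

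**Definition 3.** A *network* is a weakly connected acyclic digraph $D_0$ with a list of *demands* $(s_j,t_j)$, $s_j\ne t_j$, such that every demand has an $s_j$–$t_j$ path and every arc lies on such a path. Its *closure* $D$ is obtained by adding a *return arc* $t_j\to s_j$ for each demand. Return arcs have label $1$, and all other arcs have label $0$.

The closure is admissible for $\Delta=2$. Given two weight vectors $w,c$ on the arcs of $D_0$, call an $s_j$–$t_j$ path *optimal* if it has the least $c$-weight among the $s_j$–$t_j$ paths of least $w$-weight.

**Lemma 3.** *Close each optimal path of each demand by the return arc of that demand. The convex hull $\mathcal F(w,c)$ of the incidence vectors of these cycles is a face of $\mathcal H(D,\ell,2)$. Moreover, $c$ extends to the return arcs so that $c\in\mathcal L(\mathcal F(w,c))$.*

*Proof.* The inequality $\ell^\top x\ge1$ is valid for $\mathcal H(D,\ell,2)$. A non-negative integer circulation with $\ell^\top x=1$ consists of one return arc $t_j\to s_j$ and a unit $s_j$–$t_j$ flow in $D_0$. This flow is a path, because $D_0$ is acyclic. Thus the paths of all demands, closed by their return arcs, span a face.

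Extend $w$ by giving each return arc minus the least $w$-weight of a path of its demand. Then $w^\top x\ge0$ on this face, and equality defines the subface spanned by the closed $w$-shortest paths. Repeating this step on the subface with $c$ proves both claims. ∎

## 3 The number of facets of the integer hull

### 3.1 Related works

Due to Gribanov, Malyshev & Shumilov [12], every $n$-dimensional $\Delta$-modular polyhedron satisfies
$$|\operatorname{vert}(\mathcal P_I)|\le2\binom mn\Delta^{n-1}\qquad\text{and}\qquad|\operatorname{vert}(\mathcal P_I)|=O(n)^n\,\Delta^{3n-1}.\tag{1}$$
They derive these bounds from a statement on slacks, which they formulate for faces of every dimension. This suggests asking whether the first bound, which is $2^{O(m)}$ for bounded $\Delta$, has an analogue for higher-dimensional faces.

Bounds for such faces were asked for by Bárány, Howe & Lovász [2]. Chirkov, Veselov et al. [6] recently obtained one for the edges of corner polyhedra. Those works concern fixed $n$, while we let $n$ grow and keep $\Delta$ small.

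For $\Delta=1$ we have $\mathcal P_I=\mathcal P$. Due to Heller [13], $A$ then has at most $n(n+1)$ distinct non-zero rows, so $\Phi(n,1)\le n(n+1)$.

For $\Delta=2$, integer optimization is strongly polynomial, due to Artmann, Weismantel & Zenklusen [1], but the integer hull can be complicated. The parity polytope of Jeroslow [17] gives $\Phi(n,2)\ge2^{n-1}$. Cevallos, Weltge & Zenklusen [5] showed that the extension complexity can be superpolynomial. Nägele, Nöbel & Zenklusen [18] found large families of facets with complicated coefficients. To our knowledge, no superexponential lower bound on $\Phi(n,\Delta)$ was known for any fixed $\Delta$.

Superexponential bounds are known for general $0/1$-polytopes. The first is due to Bárány & Pór [3]. Friedland [11] reached $\Omega(n)^{n/2}$, and Castillo & Ferroni [4] reached $(n-\lceil2\log_2n\rceil-1)!$. These results do not bound the minors of a linear relaxation.

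Our main result is the following.

**Theorem 1.** *For every sufficiently large $n$, there is an $n$-dimensional strictly $2$-modular polyhedron $\mathcal P$ with $m\le n+6n/\ln n$ inequalities such that $|\operatorname{vert}(\mathcal P_I)|=2^{o(n)}$ and*
$$\operatorname{fac}(\mathcal P_I)=\Omega\!\left(\frac{n^{1/6}}{\ln^{3/2}n}\right)^{n}.\tag{2}$$

In particular, there is no function $g$ for which $\operatorname{fac}(\mathcal P_I)\le g(\Delta)^{m}$ always holds.

The same is true for faces of much lower dimension. Apply Theorem 1 in dimension $j+1\le n$ and multiply by $\mathbb R_{\ge0}^{n-j-1}$. This gives a bimodular polyhedron with $m=n+o(n)$ whose integer hull has at least $j^{(1/6-o(1))j}$ faces of dimension $j$. The count is superexponential in $n$ as soon as $j=\omega(n/\ln n)$.

When $\Delta$ grows, the exponent can be brought close to $1$.

**Theorem 2.** *For all integers $n,\Delta$ with $7\le\Delta\le n/6$, there is an $n$-dimensional strictly $\Delta$-modular polyhedron $\mathcal P$ with $m\le2n$ inequalities such that*
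$$\operatorname{fac}(\mathcal P_I)\ge(\Delta/17)^{\,n-6\Delta}.\tag{3}$$
*For $\Delta=\lfloor n/\ln n\rfloor$ and large $n$, this is $\Omega(n/\ln n)^n$.*

We complement the constructions with two upper bounds. The first one combines standard arguments with (1).

**Theorem 3.** *For all $n\ge2$ and $\Delta\ge1$,*
$$\Phi(n,\Delta)=O(n)^{3n}\,\Delta^{4n}.\tag{4}$$
*If $(D,\ell,2)$ is admissible, $n=|E|-|V|+1\ge2$ and $|E|\le2n$, then*
$$\operatorname{fac}\bigl(\mathcal H(D,\ell,2)\bigr)=O\bigl(n^{1/2}\ln^{3/2}n\bigr)^n.\tag{5}$$

Since $\Phi(n,\Delta)$ is non-decreasing in $\Delta$, the bounds (2) and (4) give the order of its logarithm.

**Corollary 1.** *If $2\le\Delta\le n^{O(1)}$, then $\ln\Phi(n,\Delta)=\Theta(n\ln n)$.*

| Class | Largest number of facets of $\mathcal P_I$ | Source |
|---|---|---|
| $\Delta=1$ | $\le n(n+1)$ | Heller [13] |
| $\Delta=2$, $m=2n$ | $\ge2^{n-1}$ | Jeroslow [17] |
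| $\Delta=2$, $m=n+o(n)$ | $\ge n^{(1/6-o(1))n}$ | this work |
| $\Delta=2$, circulation cones, $m\le2n$ | $\le n^{(1/2+o(1))n}$ | this work |
| $\Delta=\lfloor n/\ln n\rfloor$, $m\le2n$ | $\ge n^{(1-o(1))n}$ | this work |
| any $\Delta$ and $m$ | $\le O(n)^{3n}\Delta^{4n}$ | this work, using [12] |

*Table 1: Bounds on the number of facets.*

### 3.2 Proof of the bound (2)

We build a network in which each long path crosses $r$ hubs and chooses one of $q$ lanes in each. Every arc entering a hub is shared by $r$ demands, and these demands change lanes at different values of its weight. So most arcs contribute a factor of about $r/q$ to the number of faces. Since the paths are long, the return arcs add little to the dimension. Finally, a small gadget ties all hubs to one common scale, which lets us apply Lemma 2.

Forcing shortest paths to be straight by convexity, and alternating steps in two coordinates, are ideas from lower bounds for distance preservers and shortcut sets. See Coppersmith & Elkin [8], Hesse [14] and Huang & Pettie [15]. The lane choices at a hub form a tropical hyperplane arrangement in the sense of Develin & Sturmfels [9]. The return arcs realize a Cayley embedding [16] of the path polytopes.

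**The layered part.** Fix integers $q,r\ge2$, and put $\Gamma=\mathbb Z_{qr^2}\times\mathbb Z_{r^2}$. Let
$$\sigma\in\{0,\dots,qr-1\},\qquad\tau\in\{0,\dots,r-1\},\qquad k\in\{0,\dots,q-1\}.$$
There is a node $J(t,p)$ for all $0\le t\le r$ and $p\in\Gamma$. A *hub* is a pair $h=(t,p)$ with $1\le t\le r$ and $p\in\Gamma$. It has $q$ nodes $L(h,k)$, called *lanes*. For all $h=(t,p)$, $\sigma$, $\tau$ and $k$, add the arcs
$$\operatorname{in}(h,\sigma,k):\ J\bigl(t-1,\,p-(\sigma,0)\bigr)\to L(h,k),$$
$$\operatorname{out}(h,k,\tau):\ L(h,k)\to J\bigl(t,\,p+(0,\tau)\bigr).$$
For all $p\in\Gamma$, $\sigma$ and $\tau$, add the *long demand*
$$\bigl(J(0,p),\ J(r,\,p+r\cdot(\sigma,\tau))\bigr).$$
We say that it has *slope* $(\sigma,\tau)$. Put
$$w(\operatorname{in}(h,\sigma,k))=\sigma^2,\qquad w(\operatorname{out}(h,k,\tau))=\tau^2.$$

**Lemma 4.** *The $w$-shortest paths of a long demand of slope $(\sigma,\tau)$ are exactly those that use the steps $\sigma$ and $\tau$ in every layer, with an arbitrary lane in each hub. For every hub and every slope, some long demand of that slope has all its $w$-shortest paths passing through that hub.*

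*Proof.* A path of the demand with steps $(\sigma_t,\tau_t)$, $1\le t\le r$, satisfies $\sum\sigma_t\equiv r\sigma\pmod{qr^2}$ and $\sum\tau_t\equiv r\tau\pmod{r^2}$. In each congruence, both sides are non-negative and smaller than the modulus, so they are equal. Hence the weight $\sum(\sigma_t^2+\tau_t^2)$ is at least $r(\sigma^2+\tau^2)$, with equality exactly for constant steps.

For the hub $(t,p)$, take the demand starting at $J\bigl(0,\,p-(t\sigma,(t-1)\tau)\bigr)$. ∎

**The gadgets.** A *square* $Z$ consists of four nodes $\alpha_0,\alpha_1,\beta_0,\beta_1$ and the four arcs $\alpha_i\beta_j$. For a weight vector $c$, put
$$\kappa_Z(c)=c(\alpha_0\beta_1)+c(\alpha_1\beta_0)-c(\alpha_0\beta_0)-c(\alpha_1\beta_1).$$
For a hub $h=(t,p)$, $1\le k\le q-1$ and $0\le\tau\le r-2$, the *basic square* $Z(h,k,\tau)$ has the nodes
$$\alpha_i=L(h,k-1+i),\qquad\beta_j=J\bigl(t,\,p+(0,\tau+j)\bigr).$$

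Add one new square $Z^*$ with nodes $\alpha_i^*,\beta_j^*$. Then, for each basic square $Z$ with nodes $\alpha_i,\beta_j$, add:

- its own new square $Z'$ with nodes $\alpha'_i,\beta'_j$;
- the eight arcs $\alpha_i\alpha'_i$, $\beta_j\beta'_j$, $\alpha_i^*\alpha'_i$, $\beta_j^*\beta'_j$;
- the eight *short demands* $(\alpha_i,\beta'_j)$ and $(\alpha_i^*,\beta'_j)$.

No arc leads from a new node to the layered part, so Lemma 4 remains true. No arc enters $Z^*$ from outside, and no arc leaves a square $Z'$. Therefore the demand $(\alpha_i,\beta'_j)$ has exactly two paths,
$$\alpha_i\to\beta_j\to\beta'_j\qquad\text{and}\qquad\alpha_i\to\alpha'_i\to\beta'_j.$$
The same holds with $\alpha_i^*,\beta_j^*$ in place of $\alpha_i,\beta_j$.

The resulting digraph $D_0$ is acyclic, and each of its arcs lies on a path of a demand. It is weakly connected, since every lane is joined to $Z^*$ through a gadget and every node $J(t,p)$ is adjacent to a lane. So $D_0$ is a network. Let $D$ be its closure, and put $\kappa=\kappa_{Z^*}$.

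Call a weight vector *balanced* if, for every short demand, its two paths have equal weight.

**Lemma 5.** *If $c$ is balanced, then $\kappa_Z(c)=\kappa(c)$ for every basic square $Z$. Conversely, weights on the layered part with $\kappa_Z=u$ for all basic squares $Z$ extend to a balanced weight vector on $D_0$ with $\kappa=u$.*

*Proof.* If $c$ is balanced, then
$$c(\alpha'_i\beta'_j)=c(\alpha_i\beta_j)+c(\beta_j\beta'_j)-c(\alpha_i\alpha'_i).$$
The last two terms cancel in the alternating sum, so $\kappa_{Z'}(c)=\kappa_Z(c)$. In the same way, $\kappa_{Z'}(c)=\kappa(c)$.

For the converse, give $Z^*$ any weights with $\kappa=u$. For a basic square $Z$, the $2\times2$ array $c(\alpha_i\beta_j)-c(\alpha_i^*\beta_j^*)$ has alternating sum zero, so it has the form $\mu_j-\lambda_i$. Put
$$c(\alpha'_i\beta'_j)=c(\alpha_i\beta_j),\qquad c(\alpha_i\alpha'_i)=c(\beta_j\beta'_j)=0,\qquad c(\alpha_i^*\alpha'_i)=\lambda_i,\qquad c(\beta_j^*\beta'_j)=\mu_j.$$
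All eight short demands of $Z$ then have two paths of equal weight. ∎

There are $qr^5$ hubs. Let $M=q^2r^6$ be the number of pairs $(h,\sigma)$.

**Lemma 6.** *We have*
$$\operatorname{fac}\bigl(\mathcal H(D,\ell,2)\bigr)\ge\binom{r+q-2}{q-1}^{M}\ge(r/q)^{(q-1)M}.$$

*Proof.* The weights $w$ do not depend on the lane, so $\kappa_Z(w)=0$ for all basic squares. Extend $w$ to a balanced vector by Lemma 5.

A *pattern* $\Theta$ assigns to each pair $(h,\sigma)$ a sequence of integers
$$0\le\theta_1(h,\sigma)\le\dots\le\theta_{q-1}(h,\sigma)\le r-1.$$
There are $\binom{r+q-2}{q-1}^M\ge2$ patterns, and $\binom{r+q-2}{q-1}=\prod_{i=1}^{q-1}\frac{r-1+i}{i}\ge(r/q)^{q-1}$. For a pattern $\Theta$, put
$$c_\Theta(\operatorname{in}(h,\sigma,k))=\sum_{i=1}^k\theta_i(h,\sigma),\qquad c_\Theta(\operatorname{out}(h,k,\tau))=-k\tau.$$
Then $\kappa_Z(c_\Theta)=1$ for all basic squares. Extend $c_\Theta$ to a balanced vector with $\kappa(c_\Theta)=1$.

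Let $\mathcal F_\Theta=\mathcal F(w,c_\Theta)$. By Lemma 3, these are faces that satisfy condition 1 of Lemma 2. It remains to check condition 2.

Take any $c\in\mathcal L(\mathcal F_\Theta)$. Two paths of one demand that are optimal for $(w,c_\Theta)$ have equal $c$-weight, because they are closed by the same return arc. Both paths of every short demand are optimal, so $c$ is balanced. For $1\le k\le q-1$, put
$$\delta(h,k,\tau)=c(\operatorname{out}(h,k,\tau))-c(\operatorname{out}(h,k-1,\tau)).$$
By Lemma 5,
$$\delta(h,k,\tau)-\delta(h,k,\tau+1)=\kappa_{Z(h,k,\tau)}(c)=\kappa(c),$$
and hence
$$\delta(h,k,\tau)=\delta(h,k,0)-\tau\,\kappa(c).\tag{6}$$

Now fix $h$, $\sigma$ and $k\ge1$, and let $\tau=\theta_k(h,\sigma)$. Take the long demand of slope $(\sigma,\tau)$ through $h$ given by Lemma 4. The $c_\Theta$-cost of crossing $h$ in lane $k'$ is
$$\sum_{i=1}^{k'}\bigl(\theta_i(h,\sigma)-\tau\bigr).$$
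The summands are non-decreasing in $i$, and the $k$-th summand is zero. So both $k'=k-1$ and $k'=k$ minimize this cost. Lanes in different hubs are chosen independently, so the demand has two optimal paths that differ only in using these two lanes of $h$. Their $c$-weights are equal, and (6) gives
$$c(\operatorname{in}(h,\sigma,k))-c(\operatorname{in}(h,\sigma,k-1))+\delta(h,k,0)=\theta_k(h,\sigma)\,\kappa(c).\tag{7}$$

The left side of (7) does not involve $\Theta$. Suppose that $c$ also lies in $\mathcal L(\mathcal F_{\Theta'})$ for some $\Theta'\ne\Theta$. Choose $h,\sigma,k$ with $\theta_k(h,\sigma)\ne\theta'_k(h,\sigma)$. Comparing the two instances of (7) gives $\kappa(c)=0$. Thus Lemma 2 applies. ∎

*Proof of Theorem 1.* The digraph $D$ has $qM$ arcs of type $\operatorname{in}$, $M$ arcs of type $\operatorname{out}$, and $|\Gamma|\cdot qr\cdot r=M$ return arcs of long demands. There are $qr^5(q-1)(r-1)\le M-1$ basic squares. Each contributes $4$ nodes and $20$ arcs, including its return arcs. The square $Z^*$ contributes $4$ nodes and $4$ arcs. There are at most $M$ nodes $J(t,p)$ and at most $M$ lanes. Hence
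$$|E|\le(q+22)M,\qquad|V|\le6M.$$

For large $n$, choose
$$q=\lceil\ln n\rceil,\qquad r=\left\lfloor\left(\frac{n}{q^2(q+22)}\right)^{1/6}\right\rfloor.$$
Then $|E|\le n$. Add loops of label $0$ until the dimension is $n$, and apply Lemma 1. The resulting polyhedron is strictly $2$-modular, and
$$m=n+|V|-1\le n+6n/\ln n.$$

We have $r/q=\Theta(n^{1/6}/\ln^{3/2}n)$ and $(q-1)M=n-O(n/\ln n)$. Since $(r/q)^{O(n/\ln n)}=2^{O(n)}$, Lemma 6 gives (2).

To count vertices, let $x$ be a non-negative integer circulation of odd label. It is a sum of cycles, and one of them, $C$, has odd label. The point $x$ is the midpoint of $\chi^C$ and $2x-\chi^C$, which are both non-negative circulations of odd label. So $x$ can be a vertex only if $x=\chi^C$. A cycle has at most $|V|=o(n)$ arcs, and therefore the number of vertices is at most $\sum_{i\le|V|}\binom mi=2^{o(n)}$. ∎

**Remark 1.** The polyhedron in Theorem 1 is a translated cone, but unboundedness is not needed for (2). Add the inequalities $x_e\le1$ for all arcs $e$. This doubles $m$, keeps the matrix strictly $2$-modular, and gives an $n$-dimensional polytope. The faces $\mathcal F_\Theta$ have $0/1$ vertices, so they remain faces of the new integer hull, and Lemma 2 applies unchanged.

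### 3.3 Proof of the bound (3)

Here the faces are indexed by tuples of permutations. We use the fact that any $j$ distinct non-negative integers sum to at least $\binom j2$. Permutations and triangular numbers also underlie the $0/1$-polytopes of Castillo & Ferroni [4]. We realize this mechanism by a single congruence and share it among many blocks.

*Proof of Theorem 2.* Put
$$d=\lfloor(\Delta-1)/3\rfloor\ge2,\qquad t=\lfloor n/(d+1)\rfloor-12.$$
Since $13(d+1)\le6\Delta\le n$, we have $t\ge1$ and $t(d+1)\ge n-6\Delta$.

**The digraph.** Take two nodes $S,T$ and arcs $e_0,\dots,e_{3d}$ from $T$ to $S$, where $e_j$ has label $1-j$. A *link* is a pair of parallel arcs, and a *chain* is a sequence of links leading from $S$ to $T$. Add the following internally disjoint chains.

- There are $t$ *main chains* with $d$ links each. The two arcs of each link have labels $0$ and $1$.
- For each of the $3d-4$ triples $(j,a,a')$ of the form
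$$(j,\,1,\,d+1+j),\quad0\le j\le d-1,\qquad\text{or}\qquad(j,\,2,\,2),\quad d+1\le j\le3d-4,$$
there is an *auxiliary chain* with two links. Its first link has labels $j$ and $j+a$, and its second link has labels $0$ and $a'$.

This defines an admissible triple $(D,\ell,\Delta)$ with
$$|V|=t(d-1)+3d-2\le n,\qquad|E|-|V|+1=t(d+1)+12(d-1)\le n.$$

Every cycle uses one of the arcs $e_j$, so $\sum_jx_{e_j}\ge1$ is valid for $\mathcal H(D,\ell,\Delta)$. Every $S$–$T$ path $\pi$ satisfies $0\le\ell(\pi)\le3d<\Delta$. Hence the face $\mathcal W$ on which $\sum_jx_{e_j}=1$ is spanned by the cycles obtained by closing each such path $\pi$ with the arc $e_{\ell(\pi)}$.

**The auxiliary relations.** For $c\in\mathbb R^E$, write $y_j=c(e_j)$ and $\kappa(c)=2y_1-y_0-y_2$. Each auxiliary chain gives four cycles in $\mathcal W$. If these have equal $c$-weight, their alternating sum yields
$$y_j+y_{j+a+a'}=y_{j+a}+y_{j+a'}.\tag{8}$$
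Conversely, suppose that (8) holds. Give the first link the weights $-y_j$ and $-y_{j+a}$, and the second link the weights $0$ and $y_j-y_{j+a'}$. Then all four cycles have weight zero.

Assume (8) for all triples. The triples of the second kind say that $y_{d+1+2j}$ and $y_{d+2+2j}$, for $0\le j\le d-1$, are two arithmetic progressions. Those of the first kind say that $y_{j+1}-y_j=y_{d+2+2j}-y_{d+1+2j}$. Therefore
$$y_{j+1}-y_j=y_1-y_0-j\,\kappa(c),\qquad0\le j\le d-1.\tag{9}$$

**The faces.** Let $\psi$ number the links of each main chain bijectively by $0,\dots,d-1$. There are $(d!)^t\ge2$ such numberings. Define $c_\psi$ on the arcs $e_j$ by
$$y_j=-\binom j2\quad(0\le j\le d),\qquad y_{d+1+2j}=0,\quad y_{d+2+2j}=-j\quad(0\le j\le d-1).$$
These values satisfy all relations (8), and $\kappa(c_\psi)=1$. Weight the auxiliary chains as above. In a link $\lambda$ of a main chain, give the arc $\lambda^0$ of label $0$ the weight $0$, and the arc $\lambda^1$ of label $1$ the weight $\psi(\lambda)$.

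A path of label $j$ in a main chain has weight at least $\binom j2$. Equality holds when it uses $\lambda^1$ exactly in the links with $\psi(\lambda)<j$. So $c_\psi^\top x\ge0$ on $\mathcal W$. The face $\mathcal F_\psi$ on which equality holds contains the cycles of all these paths and all the auxiliary cycles. Condition 1 of Lemma 2 holds.

Let $c\in\mathcal L(\mathcal F_\psi)$. Then $c$ satisfies (8), and hence (9). For a link $\lambda$ of a main chain, compare the cycles of $\mathcal F_\psi$ through that chain whose paths have labels $\psi(\lambda)$ and $\psi(\lambda)+1$. This gives
$$c(\lambda^1)-c(\lambda^0)+c(e_1)-c(e_0)=\psi(\lambda)\,\kappa(c).$$
The left side does not involve $\psi$, so condition 2 holds as well.

By Lemma 2, there are at least $(d!)^t$ facets. We have $d+1\ge\Delta/3$ and $d!\ge\bigl((d+1)/(2e)\bigr)^{d+1}$, so $(d!)^{1/(d+1)}\ge\max\{1,\Delta/17\}$. Thus $(d!)^t\ge(\Delta/17)^{n-6\Delta}$. Finally, add loops to reach dimension $n$ and apply Lemma 1. Then $m=n+|V|-1\le2n$. ∎

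### 3.4 Proof of the bounds (4) and (5)

For (4), we combine the conic decomposition of Cook, Gerards et al. [7] with Bárány's volume argument for $0/1$-polytopes (see [22]).

*Proof of (4).* We may assume that $n'=\dim\mathcal P_I\ge1$. Let $v$ be a vertex of $\mathcal P_I$, and let $z$ be the primitive integer direction of an edge at $v$, bounded or not. Then $v+z$ lies on this edge. We claim that $\|Az\|_\infty\le n\Delta$.

Let $\mathcal K$ be the cone of all $y$ such that $(Ay)_i\ge0$ whenever $(Az)_i\ge0$, and $(Ay)_i\le0$ whenever $(Az)_i\le0$. This cone is pointed. By Cramer's rule, it is generated by non-zero integer vectors $y$ with $\|Ay\|_\infty\le\Delta$. Write $z=\sum\lambda_iy_i$ with at most $n$ such vectors and $\lambda_i\ge0$.

Suppose that some $\lambda_i>1$. Then $y_i$ and $z-y_i$ are non-zero integer vectors in $\mathcal K$, so $v+y_i$ and $v+z-y_i$ belong to $\mathcal P\cap\mathbb Z^n$. Their midpoint lies on the edge, and hence so do both points. This contradicts the primitivity of $z$. So all $\lambda_i\le1$, which proves the claim.

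Let $\mathcal R$ be the convex hull of $0$ and all primitive edge directions at $v$. The facets of $\mathcal P_I$ through $v$ correspond to the facets of $\mathcal R$ through $0$. Some $n'$ rows of $A$ map $\mathcal R$ isomorphically onto a full-dimensional lattice polytope in $[-n\Delta,n\Delta]^{n'}$. A triangulation of this polytope on its vertices has at most $n'!\,(2n\Delta)^{n'}$ simplices, and every facet of the polytope contains a facet of one of them.

Every facet of $\mathcal P_I$ contains a vertex, so
$$\operatorname{fac}(\mathcal P_I)\le(n+1)!\,(2n\Delta)^n\,|\operatorname{vert}(\mathcal P_I)|.$$
The second bound in (1) now gives (4). ∎

For (5), we break long cycles at sampled nodes, as in Ullman & Yannakakis [21]. We then use the following form of an argument of Elbassioni, Lotker & Seidel [10].

**Lemma 7.** *A polyhedron in $\mathbb R^N$ whose constraint rows are integer vectors of $\ell_1$-norm at most $s$, where $s\ge1$, has at most $(2s)^N$ minimal faces.*

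*Proof.* Keep a maximal linearly independent set of columns and set the other variables to zero. This preserves the number of minimal faces, so we may assume that the polyhedron is pointed. At each vertex, choose $N$ independent tight rows. Together with $0$, they span a simplex of volume at least $1/N!$ inside the normal cone of that vertex. These simplices have disjoint interiors and lie in an $\ell_1$-ball of volume $(2s)^N/N!$. ∎

*Proof of (5).* We may assume that $n$ is large. Note that $|V|\le n+1$. Let $p(W)\in\{0,1\}$ be the parity of the label of a walk $W$. By cycle decomposition,
$$\mathcal H(D,\ell,2)=\operatorname{conv}\{\chi^C:p(C)=1\}+\operatorname{cone}\{\chi^C:C\text{ is a cycle}\}.$$

Write each facet inequality as $c^\top x\ge c_0$, where $c$ vanishes on a fixed spanning tree, so that $c\in\mathbb R^n$. All cycles have $c(C)\ge0$, and hence $c_0\ge0$. Facets with $c_0=0$ correspond to facets of the cone of non-negative circulations, so there are at most $|E|$ of them.

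For the other facets, scale to $c_0=1$. Then $c(W)\ge p(W)$ for every closed walk $W$. Moreover, $c$ is the unique solution of $n$ equations $c(C_i)=p(C_i)$, for suitable cycles $C_1,\dots,C_n$.

Put $\rho=\lceil\sqrt{n/\ln n}\,\rceil$ and $\eta=\lceil3\sqrt n\ln^{3/2}n\rceil$. Say that a set $R\subseteq V$ with $|R|\le\rho$ *suits* $c$ if it meets every set of $\eta$ consecutive nodes on every $C_i$ that has more than $\eta$ arcs. A sample of $\rho$ independent uniform nodes fails to do so with probability at most $n|V|e^{-\rho\eta/|V|}<1$. So some $R$ suits $c$.

For each $R$, define a polyhedron $\mathcal B_R$ that does not depend on $c$. Its variables are $c'\in\mathbb R^n$ and $y(u,v,\varepsilon)$, for $u,v\in R$ and $\varepsilon\in\{0,1\}$. Its constraints are:

- $c'(C)\ge p(C)$ for every cycle $C$ with at most $\eta$ arcs;
- $y(u,v,p(W))\le c'(W)$ for every $u$–$v$ walk $W$ with at most $\eta$ arcs;
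- $y(u,v',\varepsilon\oplus\varepsilon')\le y(u,v,\varepsilon)+y(v,v',\varepsilon')$, where $\oplus$ is addition modulo $2$;
- $y(u,u,\varepsilon)\ge\varepsilon$.

Suppose that $R$ suits $c$. Then each inequality $c'(C_i)\ge p(C_i)$ is valid for $\mathcal B_R$. For a short cycle, it is one of the constraints. For a long cycle, cut it at its nodes in $R$ and add up constraints of the last three types.

Let $y(u,v,\varepsilon)$ be the infimum of the $c$-weights of the $u$–$v$ walks of parity $\varepsilon$. Such walks exist by admissibility, and the infimum is finite because there are no negative cycles. Then $(c,y)\in\mathcal B_R$. Consequently, the $n$ equations $c'(C_i)=p(C_i)$ define a non-empty face of $\mathcal B_R$, and $c'=c$ on this face.

Different vectors $c$ suited by $R$ give disjoint faces. All rows of $\mathcal B_R$ are integer vectors of $\ell_1$-norm at most $\eta+1$. Applying Lemma 7 and summing over $R$, we obtain
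$$\operatorname{fac}\bigl(\mathcal H(D,\ell,2)\bigr)\le|E|+2^{n+1}(2\eta+2)^{n+2\rho^2}.$$
Since $(2\eta+2)^{2\rho^2}=2^{O(n)}$, this proves (5). ∎

### 3.5 Conclusions and directions for future research

For bounded $\Delta$ and $m=O(n)$, the single-exponential vertex bound in (1) does not extend to facets, or to faces of any dimension $j=\omega(n/\ln n)$ with $j<n$. The failure starts at $\Delta=2$, where the largest number of facets jumps from quadratic to $n^{\Theta(n)}$.

We have not determined the constant in the exponent. For $\Delta=2$, our bounds place it between $1/6$ and $3$, and between $1/6$ and $1/2$ for circulation cones with $m\le2n$. We do not know whether (5) holds for all bimodular polyhedra. It would also be interesting to find the smallest $\Delta=\Delta(n)$ that allows $n^{(1-o(1))n}$ facets. By Theorem 2, $\Delta=n^{1-o(1)}$ is enough.
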